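# Goal-Oriented Safe Exploration Costs Length, Not Volume

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must never violate an unknown constraint has to measure it before it moves. Goal-oriented methods measure only what their goals require and do well in experiments, but their guarantees grow with the volume of the domain, as those of exhaustive exploration do. In this paper, we determine the optimal cost of this task when the constraint is drawn from a Gaussian process prior. Consider a Matérn kernel of any smoothness $\nu$, in any dimension $d\ge2$, with a prior mean above the safety margin. For goals $Z$ that extend to distance $L$ and are on average polylogarithmically far apart, visiting the reachable ones with risk $\delta$ takes
$$\Theta\Big(\mathrm{MST}(Z)\,\log^{1+\frac1{2\nu}}(L/\delta)\Big)$$
measurements, where $\mathrm{MST}(Z)$ is the length of a minimum spanning tree of the goals and the seed. The lower bound holds for every policy. The upper bound is attained by an add-on for arbitrary interactive learning algorithms, whose travel distance is also optimal up to a constant. For a single goal, we obtain a bound that does not depend on the dimension.

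## 1 Introduction

Interactive machine learning (IML) algorithms, such as Bayesian optimization and active learning, choose their own experiments. On a physical system some experiments are dangerous, and we do not know in advance which ones. A rover, for example, must learn that a slope is gentle before it drives onto it.

Safety therefore has a price, which is the number of measurements spent on the constraint. Ideally this price depends on where the learner wants to go, and not on how large the world is. In this paper, we prove that this is so under a Gaussian process (GP) prior, and we find the price up to a constant factor.

**Related work.** SafeOpt (Sui et al., 2015) and SafeMDP (Turchetta et al., 2016) expand the whole safe set. Turchetta et al. (2019) introduced GoOSE, which expands it only towards the suggestions of an unsafe oracle. It saves many measurements in worlds sampled from a GP, but its theorem gives the bound for full exploration. Prajapat et al. (2024) remove the number of decisions from such bounds, and Hübotter et al. (2024) give convergence rates for directed sampling. These results use an information capacity that grows with the volume of the region that may have to be learned. Wang et al. (2022) prove nearly matching bounds for safe best-arm identification in a linear model. Kirschner et al. (2019) restrict safe optimization to lines and obtain local guarantees in high dimensions.

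In the worst case a volume term cannot be avoided, since the safe set may be a maze. Accordingly, results on noiseless graph search compete with the size of a ball (Bouchard et al., 2020) or with a tour of the whole graph (Baligács et al., 2026). Random worlds behave differently. Karaman and Frazzoli (2012) relate flight through a random forest to percolation. Closest to our upper bound, Angel et al. (2008) route through supercritical percolation with a number of probes linear in the distance. Their edges are independent, and their probes are exact and carry no risk. We borrow their idea of searching locally until a later point of the straight route is found.

We also use block renormalization (e.g., Antal and Pisztora, 1996) and the percolation theory of smooth Gaussian fields (Rivera and Vanneuville, 2020; Severo, 2022; Muirhead et al., 2023). Lemma 2 adapts the method of the last paper to rough fields. Our lower bound perturbs the constraint by bumps, as Scarlett et al. (2017) do for unconstrained optimization.

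**Contribution.** We introduce Trail, an add-on that makes any IML oracle safe at a cost governed by the length of a tree through its suggestions (Theorem 1). We then bound from below the measurements that any safe policy needs to cover new ground (Theorem 2). The bounds match, including the power of the logarithm (Theorem 3). To our knowledge, this is the first proof that goal orientation reduces the cost of safe exploration under a GP prior from $L^d$ to $L$, up to logarithms. We also give a dimension-free bound (Theorem 4) and a nearly tight result for the squared exponential kernel in the plane (Theorem 5).

## 2 Problem Statement and Background

A decision $x\in\mathbb R^d$, $d\ge2$, is safe if $q(x)\ge0$, where $q$ is unknown. The agent starts at the seed $0$. In round $t$, it follows a rectifiable path of its choice to a point $x_t$. There it either stops or measures $y_t=q(x_t)+\zeta_t$, with independent noise $\zeta_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. A *policy* makes these choices from the earlier measurements and private randomness.

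**Regularity.** The constraint is a sample from a GP with constant mean $m$ and an isotropic Matérn kernel $k$ of smoothness $\nu>0$. We normalize the variance and the lengthscale to one. Probabilities refer to the prior, the noise and the policy. Turchetta et al. (2019) draw their synthetic worlds from a GP, while their theorem treats a fixed function of bounded RKHS norm. Neither assumption contains the other.

**Safe policies.** A *violation* is a visit to a point $x\ne0$ with $q(x)<0$, anywhere along the trajectory. Thus the agent may always measure at the seed. A policy is *$\delta$-safe* if the probability of a violation is at most $\delta$. The policy is not told about violations, which loses no generality if a violation ends the mission.

**Reachable decisions.** Goals are vertices of the nearest-neighbor grid on $a\mathbb Z^d$, where $1/a$ is an integer. An edge is *$\epsilon$-open* if $q\ge\epsilon$ on the whole segment. The reachable set $\bar R_\epsilon$ consists of the vertices joined to the seed by $\epsilon$-open edges. An oracle suggests vertices $z_1,z_2,\dots\in[-L,L]^d$. The agent must visit those in $\bar R_\epsilon$ and may reject the others.

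Unless stated otherwise, we assume $0<\epsilon<m$. We take $L\ge2$ and $\delta\le1/2$, and write
$$\beta=\log(L/\delta),\qquad \alpha=1+\frac1{2\nu}.$$
We write $|\cdot|$ for the Euclidean norm and $B(x,s)=x+[-s,s]^d$. Constants $c,C>0$ may depend on $d,\nu,\sigma,m,\epsilon,a$, but never on $L$, $\delta$ or the goals.

**Previous guarantees.** The bound of Turchetta et al. (2019) is at least linear in the number of reachable decisions. The bound of Prajapat et al. (2024) takes effect once the information capacity $\gamma_n$ is small relative to $n$. On $[-L,L]^d$ we have $\gamma_n\ge cn$ for $n\le L^d$. Both bounds therefore scale at least like $L^d$ when a constant fraction of the domain is reachable, even for one goal.

## 3 Safe Exploration along Trails (Trail)

In this section, we present the algorithm and its guarantees. Trail uses a constant integer $r$ and the parameters $b=\lceil C_0\beta\rceil$ and $\rho=100rb^2$.

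**Probing an edge.** A Matérn field can be extrapolated over a distance $h$ with an error of order $h^\nu$. To make a surprise as unlikely as $\delta/L$, we need $h^\nu\sqrt\beta\lesssim1$, and about $\beta$ measurements per step to average out the noise. This explains the rate $\beta^\alpha$ per unit length.

Formally, let $J=\lfloor\nu\rfloor+1$, $\nu'=\min(\nu,1)$ and $h=b^{-1/(2\nu)}$. A *probe* moves along a segment $[0,t_{\max}]$, $t_{\max}\le1$, as follows.

- At position $0$, it takes $b$ measurements. Their average is its prediction on the first step, which has length $\min(b^{-1/\nu'},t_{\max})$.
- At position $t>0$, it sets $\Delta=\min(h,t/J,t_{\max}-t)$ and takes $b$ measurements at each of $t,t-\Delta,\dots,t-(J-1)\Delta$. Its prediction on $[t,t+\Delta]$ is the polynomial of degree below $J$ through the averages.

The probe takes a step if the prediction is at least $\epsilon/4$ throughout it. Otherwise it returns and *rejects* the segment. If it reaches the end, it *accepts* the segment.

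**Local search.** $\mathrm{Search}(u,W)$ is a depth-first search from $u$ along accepted edges inside $W$. It probes every edge in $W$ that it meets and that has not been probed before, and ends at $u$. Its probes and its travel are both at most proportional to the number of edges in $W$.

**Legs.** *Stations* are the points of $r\mathbb Z^d$, and $w(z)$ is a station nearest to $z$. *Sheets* are the two-dimensional coordinate planes through stations. Trail moves between stations along axis-parallel *legs*, each inside one sheet. In a sheet, any long path must cross the safe circuits that surround its starting point. This prevents edges of borderline margin from leading the agent far astray.

An *anchor* for a leg from $w$ to $w'$ in a sheet $P$ is a vertex $u\in B(w,\rho)$ with three properties. It lies on the line through $w$ and $w'$, it was found by the latest search at $w$, and its accepted cluster within $P$ has $\ell_\infty$-diameter at least $\rho$.

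> **Algorithm 1: Trail**
>
> 1. Set $z_0=0$ and run $\mathrm{Search}(0,B(0,4\rho))$.
> 2. For $i=1,2,\dots$, receive $z_i$ and choose an index $j(i)<i$. Join $w(z_{j(i)})$ to $w(z_i)$ by at most $d$ legs, changing one coordinate at a time. For each leg $(w,w')$, fix a sheet $P$ that contains it and do the following.
>    - (a) Walk along accepted edges to an anchor $u$.
>    - (b) While $u\notin B(w',\rho)$, run $\mathrm{Search}(u,P\cap B(u,s))$ for $s=1,2,4,\dots$ until it finds another vertex on the segment from $u$ to $w'$. Move there and call it $u$.
>    - (c) Run $\mathrm{Search}(u,B(w',4\rho))$.
> 3. After the legs for $z_i$, report $z_i$ as safe if it has been visited, and reject it otherwise.
>
> If there is no anchor, or if $s$ would exceed $\rho$, exploration ends and only line 3 is executed from then on.

Let $\ell_n=\sum_{i\le n}|z_i-z_{j(i)}|$. The first result holds for every oracle, even one that knows $q$.

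**Theorem 1.** *There are $r$ and $a_0>0$, and for each mesh $a\le a_0$ there are $C_0$ and $C$, such that the following holds with probability at least $1-\delta$. Trail commits no violation and visits every suggestion in $\bar R_\epsilon$. For every $n\ge1$, it handles the first $n$ suggestions with at most*
$$C\,(\ell_n+n\beta^{2d})\,\beta^{\alpha}$$
*measurements. If $j(i)=i-1$ for all $i$, it travels at most $C(\ell_n+n\beta^{2d})$.*

No policy covers new ground more cheaply, even if it leaves the grid. A *cell* is a cube $j+[0,1]^d$ with $j\in\mathbb Z^d$.

**Theorem 2.** *Let $m\in\mathbb R$, $\delta\in(0,1]$ and $n\ge2$. For every $\delta$-safe policy, the probability that it meets $n$ cells without a violation, using fewer than*
$$c\,n\log^{\alpha}(n/\delta)$$
*measurements, is at most $Cn^{-1/2}$.*

Now fix a finite set $Z$ of vertices, and let $L=\max_{z\in Z}\|z\|_\infty$. Let $\mathrm{MST}(Z)$ be the length of a Euclidean minimum spanning tree of $Z\cup\{0\}$. A policy is *admissible* if it is $\delta$-safe and visits all of $Z\cap\bar R_\epsilon$ with probability at least $1-\delta$. Let $N^*(Z,\delta)$ be the infimum of the expected number of measurements over admissible policies. Our main result determines this quantity.

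**Theorem 3.** *For each $a\le a_0$ there is $\delta_0>0$ such that, whenever $\delta\le\delta_0$ and $\mathrm{MST}(Z)\ge|Z|\beta^{2d}$,*
$$c\,\mathrm{MST}(Z)\,\beta^{\alpha}\;\le\;N^*(Z,\delta)\;\le\;C\,\mathrm{MST}(Z)\,\beta^{\alpha}.$$
*Trail attains the upper bound with travel at most $C\,\mathrm{MST}(Z)$. Every admissible policy has expected travel at least $c\,\mathrm{MST}(Z)$.*

## 4 Applications

We now apply these results to the two settings of Turchetta et al. (2019).

### 4.1 Safe Bayesian optimization

An optimizer reveals its suggestions one at a time, so we let $z_{j(i)}$ be the nearest earlier one. Then $\ell_n$ is the length of the greedy online Steiner tree, and $\ell_n\le C\log(n+1)\,\mathrm{MST}(\{z_1,\dots,z_n\})$ (Imase and Waxman, 1991). Moreover, the suggestions that add at least $t$ to $\ell_n$ are $t$-separated. The $i$-th largest term is therefore at most $CLi^{-1/d}$, and $\ell_n\le CLn^{1-1/d}$.

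The exponent $\alpha$ does not depend on $d$. For a single goal, the rest of the bound can be made independent of $d$ as well. In high dimensions we also need not assume that a safe route exists.

**Theorem 4.** *For every $\eta>0$ there are $d_0$ and $C$, depending only on $\nu,\sigma,m,\epsilon,\eta$, with the following property. For every $d\ge d_0$ and every $z\in\mathbb R^d$ with $L=|z|\ge2$, some $\delta$-safe policy takes at most $C(L+\beta^4)\beta^\alpha$ measurements and satisfies*
$$\mathbb P\big(q(0)\ge\epsilon,\ q(z)\ge\epsilon,\ z\text{ is not visited}\big)\le\eta+\delta.$$

### 4.2 Safe paths in random worlds

For one distant goal, Theorem 3 gives $\Theta(L\beta^\alpha)$ measurements and $\Theta(L)$ travel. Compare this with a method that certifies a connected subgraph that contains the seed and meets a constant fraction of the cells of $[-L,L]^d$. It could walk over that subgraph without further measurements, so by Theorem 2 it needs $\Omega(L^d\beta^\alpha)$ of them. Goal orientation thus saves a factor of order at least $L^{d-1}$.

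In the plane, the threshold $\epsilon=m$ in our assumption is sharp. If $m<\epsilon$, then $\bar R_\epsilon$ is almost surely finite by Lemma 2(i), and distant goals are unreachable.

The synthetic worlds of Turchetta et al. (2019) are planar, with a positive mean and a squared exponential kernel. For this kernel we obtain the rate up to an arbitrarily small power of $\beta$.

**Theorem 5.** *Let $d=2$ and $k(x)=e^{-|x|^2/2}$. For every $\gamma>0$, Theorem 3 holds with the bounds*
$$c\,\mathrm{MST}(Z)\,\beta\le N^*(Z,\delta)\le C_\gamma\,\mathrm{MST}(Z)\,\beta^{1+\gamma}.$$

## 5 Conclusion

Under a Matérn prior, the price of safety is the length of a tree through the goals times $\log^{1+1/(2\nu)}(L/\delta)$. One add-on attains this price together with the optimal order of travel. The results assume a correct prior, their constants are not explicit, and we report no experiments. For $d\ge3$, distant goals may remain reachable for some $m\le\epsilon$. Theorem 2 covers that range, but our upper bound does not.

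## A Definitions

*Sites* are the points $j\in\mathbb Z^d$, with the $\ell_\infty$ distance. A set of sites is *$\ast$-connected* if it is connected by steps of $\ell_\infty$-length one. At most $(e3^d)^s$ such sets of size $s$ contain a given site. We fix $p>0$ with $2e3^dp^{1/3}\le e^{-2}$.

We use Dudley's bound, the Borell–TIS inequality, the Cameron–Martin theorem, and the planar duality between nearest-neighbor paths and $\ast$-paths. We also use the following facts.

**(F1)** The RKHS of $k$ is the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm $\|\cdot\|_k$. On an affine subspace, $q$ is a Matérn field with the same $\nu$. On a line, its spectral density is at most $C(1+|\omega|)^{-2\nu-1}$.

**(F2)** (Pitt, 1982.) Increasing events of a Gaussian vector with nonnegative covariances are positively correlated. This extends to continuous fields by approximation.

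**(F3)** (Chen et al., 2015.) Let $X_1,\dots,X_n$ be jointly Gaussian vectors. If their joint covariance is at most $\kappa$ times its block diagonal in the semidefinite order, then $\mathbb E\prod_jF_j(X_j)\le\prod_j(\mathbb EF_j(X_j)^\kappa)^{1/\kappa}$ for all measurable $F_j\ge0$.

**(F4)** (Köhler-Schindler and Tassion, 2023.) There is an increasing homeomorphism $\psi$ of $[0,1]$ with the following property. Consider a positively associated bond percolation on $\mathbb Z^2$ that is invariant under the lattice symmetries. If $[-n,n]^2$ is crossed from left to right with probability $u$, then $[-3n,3n]\times[-n,n]$ is crossed lengthwise with probability at least $\psi(u)$.

**(F5)** (See Chatterjee, 2014.) Let $X,X'\sim\mathcal N(0,\Sigma)$ be independent, and let $X_\theta=\theta X+\sqrt{1-\theta^2}X'$. For Lipschitz $F$,
$$\operatorname{Var}F(X)=\int_0^1\mathbb E\langle\Sigma\nabla F(X),\nabla F(X_\theta)\rangle\,d\theta.$$
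By hypercontractivity, $\mathbb P(X\in A,\,X_\theta\in A)\le\mathbb P(X\in A)^{2/(1+\theta)}$.

## B Preliminary lemmas

The first lemma replaces independence between different parts of the world.

**Lemma 1.** *There is $\kappa=\kappa(d,\nu)$ with the following property. Let $r\ge1$, and consider a continuous Gaussian field whose covariance $k'$ satisfies $k/2\preceq k'\preceq k$. If each event $E_j$ depends only on the field in $B(rj,3r)$, then $\mathbb P(\bigcap_{j\in A}E_j)\le\prod_{j\in A}\mathbb P(E_j)^{1/\kappa}$ for every finite set $A$ of sites.*

*Proof.* Let $\chi\in C_c^\infty$ equal one on $B(0,3)$, and put $\chi_j=\chi(\cdot/r-j)$. Then $\sum_j\|\chi_jv\|_k^2\le C\|v\|_k^2$, uniformly in $r\ge1$. For integer Sobolev orders this follows from the Leibniz rule and bounded overlap, and for other orders by interpolation.

Let $\mu_j$ be finitely supported signed measures on $B(rj,3r)$. If $\|v\|_k\le1$, then
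$$\sum_j\mu_j(v)=\sum_j\mu_j(\chi_jv)\le\Big(C\sum_j\operatorname{Var}\mu_j(q)\Big)^{1/2}.$$
The supremum over $v$ gives $\operatorname{Var}\sum_j\mu_j(q)\le C\sum_j\operatorname{Var}\mu_j(q)$. The same holds for $k'$ with $\kappa=2C$. Apply (F3) to the conditional probabilities of the $E_j$ given finitely many values in their boxes. Then let these points become dense and use martingale convergence. ∎

**Lemma 2.** *Let $g$ be the centered Matérn field in the plane.*

*(i) Almost surely, for every $s$ there is $R>s$ such that no path in $\{g>0\}$ joins $B(0,s)$ to $\partial B(0,R)$.*

*(ii) For every $\eta>0$, the probability that a path in $\{g>-\eta\}$ crosses $[0,2r]\times[0,r]$ lengthwise tends to one as $r\to\infty$.*

*Proof.* For a rectangle, let $T=\sup_\pi\min_\pi g$, where $\pi$ ranges over its left-right crossings. Define $T^a$ in the same way, using nearest-neighbor paths in a grid of mesh $a$ and only the values at vertices. Then $|T-T^a|\le\mathrm{osc}_a$, the oscillation of $g$ in the rectangle over $\ell_\infty$-distance $a$. It tends to zero in $L^2$ as $a\to0$. By duality, $T^a$ is also the minimum over top-bottom $\ast$-paths of the maximum of $g$.

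For a square, $T$ therefore has a symmetric law, so $\mathbb P(T\ge0)\ge1/2$. Declare an edge open if $g>-\eta$ on it. On a fine grid, the square has an open crossing with probability at least $1/3$. Apply (F2) and (F4), and let $\eta\to0$. This gives
$$\mathbb P(T\ge0)\ge c_0:=\psi(1/3)\tag{1}$$
for rectangles of aspect ratio three, and hence also of aspect ratio two.

(i) Apply (1) to $-g$ in the four rectangles that form $B(0,3t)\setminus B(0,t)$. By (F2), with probability at least $c_0^4$ no path in $\{g>0\}$ crosses this annulus. With at least the same probability, this happens for infinitely many integers $t$. The event in (i) is translation invariant and $g$ is ergodic, so the event has probability one.

(ii) Consider $[0,2r]\times[0,r]$. By (1) and Chebyshev's inequality, it suffices to show that $\operatorname{Var}T\to0$. Almost surely $T^a=g(S)$ for a unique vertex $S$, and $\nabla T^a$ is the unit vector at $S$.

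The law of $T$ has no atoms. Indeed, the RKHS contains a function equal to one on the rectangle, so this law is equivalent to all of its translates. Hence $|T^a|>\mathrm{osc}_a$ with probability tending to one as $a\to0$. In that case the optimal path or the optimal dual path passes through $S$, has diameter at least $r$, and lies in $\{g>0\}$ or in $\{g<0\}$. Fix $s$. By (i), every square $Q$ of side $3s$ satisfies $\limsup_{a\to0}\mathbb P(S\in Q)\le u_r$, where $u_r\to0$ as $r\to\infty$.

Let $S_\theta$ be the corresponding vertex for the correlated field in (F5). Tile the plane by half-open squares of side $s$, and let $Q$ range over their concentric triples. Then
$$\mathbb P(|S-S_\theta|\le s)\le\sum_Q\mathbb P(S\in Q)^{2/(1+\theta)}\le9\max_Q\mathbb P(S\in Q)^{\frac{1-\theta}{1+\theta}}.$$
By (F5), $\operatorname{Var}T^a=\int_0^1\mathbb E\,k(S-S_\theta)\,d\theta$. Letting $a\to0$, we obtain
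$$\operatorname{Var}T\le\sup_{|x|\ge s}k(x)+9\int_0^1u_r^{(1-\theta)/(1+\theta)}\,d\theta.$$
Now let $r\to\infty$ and then $s\to\infty$. ∎

## C Safety

**Lemma 3.** *Let $b$ be large enough. A probe of a fixed segment takes at most $Cb^\alpha$ measurements and travels at most $C$. With probability at least $1-e^{-cb}$, every step that it takes lies in $\{q\ge0\}$, and it accepts the segment if $q\ge\epsilon/2$ on it. The constants do not depend on $d$.*

*Proof.* After the first step, the position grows by a factor $1+1/J$ per step until it reaches $Jh$. There are thus $O(\log b+1/h)=O(b^{1/(2\nu)})$ steps. Each uses at most $Jb$ measurements and travel proportional to its length.

The schedule is deterministic, so we may generate all its measurements in advance. It suffices to show that all predictions are within $\epsilon/4$ of $q$.

Consider a step other than the first, and let $\lambda_l(s)$ be the Lagrange weights for the nodes $0,-1,\dots,-(J-1)$. Without noise, the prediction error is the centered Gaussian process
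$$E(s)=q(t+s\Delta)-\sum_l\lambda_l(s)\,q(t-l\Delta),\qquad s\in[0,1].$$
The weights are bounded and reproduce polynomials of degree below $J$. Since $J>\nu$, (F1) gives
$$\operatorname{Var}E(s)\le C\int\min(1,|\Delta\omega|^{2J})\,|\omega|^{-2\nu-1}d\omega\le C\Delta^{2\nu}\le C/b.$$
By (F1), also $\mathbb E(q(x)-q(y))^2\le C|x-y|^{\nu'}$. This gives the same variance bound for the first step. For all steps, it gives $\mathbb E(E(s)-E(s'))^2\le C|s-s'|^{\nu'}$.

Dudley's bound yields $\mathbb E\sup|E|\le C\sqrt{\log(b)/b}$. By Borell–TIS, $\sup|E|\le\epsilon/8$ except with probability $e^{-cb}$. The noise enters through at most $J$ averages of variance $\sigma^2/b$, so it obeys the same bound. A union bound over the steps completes the proof. ∎

## D Completeness

This section shows that the safe set has enough circuits to guide the legs, and that its large clusters are joined locally.

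**Splitting the field.** Suppose first that $d\ge3$. Let $Q_j=rj+[0,r]^d$. Let $\phi_j$ be the translates of one smooth function, with $\phi_j$ positive in the interior of $Q_j$ and zero elsewhere. Comparing with a Sobolev norm of integer order gives $\|\sum_jc_j\phi_j\|_k^2\le C_r\sum_jc_j^2$. After scaling down the $\phi_j$, we therefore have $\sum_j\phi_j\otimes\phi_j\preceq k/2$. We may then write
$$q=q'+\sum_j\xi_j\phi_j,$$
where the $\xi_j$ are independent standard normal variables, independent of $q'$. The field $q'$ is continuous and $r\mathbb Z^d$-stationary, and Lemma 1 applies to it. Every sheet lies in the boundaries of the cubes, so $q=q'$ on sheets. If $d=2$, we put $q'=q$.

**Good sites.** A site $j$ is *good* if the following conditions hold, and *bad* otherwise.

1. For all $l\ne l'$, the rectangle $rj+[0,2r]e_l+[0,r]e_{l'}$ has an $\epsilon$-open lengthwise crossing.
2. If $d\ge3$, then on $Q_j$ we have $q'\ge-M_0$, and $q'$ varies by at most $\epsilon/2$ over $\ell_\infty$-distance $a$.

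Goodness depends only on $q'$. By Lemma 2(ii), we can choose $r\ge2$ so that these rectangles are crossed in $\{q>(m+\epsilon)/2\}$ with probability as close to one as we wish. By uniform continuity, we can then choose $a_0$ and $M_0$ so that a site is bad with probability at most $p^\kappa$ for every $a\le a_0$. Lemma 1 gives
$$\mathbb P(\text{all sites of }A\text{ are bad})\le p^{|A|}.\tag{2}$$
A *bad cluster* is a $\ast$-connected component of bad sites. By (2), all bad clusters are almost surely finite.

We say that $j$ lies in a sheet if $rj$ does. Within a sheet, the two crossings of a good site intersect, and their union meets the crossings of each good nearest neighbor. Paths of good sites therefore yield $\epsilon$-open paths. Likewise, a circuit of good sites that surrounds $j$ at distance at least three yields an $\epsilon$-open circuit around the square of side $r$ at $rj$.

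**Lemma 4.** *Almost surely, each coordinate plane of the grid has exactly one infinite $\epsilon$-open cluster. There is $\theta>0$ such that $\mathbb P(z\in\bar R_\epsilon)\ge\theta$ for every vertex $z$.*

*Proof.* Consider a sheet. Bad clusters are finite, so every box is surrounded by a good circuit, which gives uniqueness. By (2) and Borel–Cantelli, only finitely many bad $\ast$-circuits surround a given site, which gives existence. By stationarity and isotropy, the same holds in all coordinate planes, and each vertex lies in the infinite cluster of a given plane through it with the same probability $\theta_1>0$. Join $0$ to $z$ by at most $d$ axis-parallel segments. By (F2), we can take $\theta=\theta_1^{2d}$. ∎

Call a vertex $v$ *wide* if its $\epsilon$-open cluster reaches $\partial B(v,\rho)$. For a vertex $u$ in a sheet $P$, let $\varrho_P(u)$ be the least $s$ such that $P\cap B(u,s)$ contains an $\epsilon$-open circuit with $u$ in its interior.

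**Lemma 5.** *If $C_0$ is large enough, then with probability at least $1-\delta/2$ the following hold for all vertices $u$, segments $I$ and stations $w$ in $B(0,L+2\rho)$.*

*(P1) In every sheet through $u$, the box $B(u,\rho/10)$ contains a circuit around $u$ that belongs to the infinite $\epsilon$-open cluster of the sheet.*

*(P2) If $I$ lies on an axis-parallel line through stations and $P\supset I$ is a sheet, then $\sum_{u\in I}\varrho_P(u)^2\le C(\mathrm{length}(I)+b^3)$.*

*(P3) Any two wide vertices in $B(w,2\rho)$ are joined by an $\epsilon/2$-open path in $B(w,4\rho)$.*

*Proof.* Let $\Omega$ be the set of sites with $rj\in B(0,L+10\rho)$. We exclude events of total probability at most $C|\Omega|^2e^{-cb}$. Since $|\Omega|\le C(L+b^2)^d$, this is at most $\delta/2$ for large $C_0$.

*Step 1: bad sites are sparse.* By (2), the following holds except with probability $\sum_{s\ge b}|\Omega|(2s+1)^d(2e3^dp^{1/3})^s\le C|\Omega|e^{-b}$.

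> (G) Every finite $\ast$-connected set $A$ with $|A|\ge b$ and $\operatorname{dist}(A,\Omega)\le|A|$ has fewer than $|A|/3$ bad sites.

We assume (G) from now on. In particular, bad clusters that meet $\Omega$ have fewer than $b$ sites.

*Step 2: (P1).* Fix a station $w\in B(0,L+3\rho)$ and a sheet $P$ that meets $B(w,4\rho)$. Take the sites of $P$ whose two rectangles in $P$ lie in $B(w,4\rho)$. Cut this square of sites into horizontal strips of width $b$, and also into vertical ones, discarding any remainder. By duality, each strip has a good lengthwise crossing. These crossings yield a connected $\epsilon$-open set in $P\cap B(w,4\rho)$, which we call the *net* of $P$.

Using four nearby strips, we see that each vertex of $P\cap B(w,3.5\rho)$ is surrounded by a circuit of the net within $\ell_\infty$-distance $r(2b+5)\le\rho/10$. The net belongs to the infinite cluster of $P$. Otherwise a bad $\ast$-circuit would surround its sites, which contradicts (G). This proves (P1).

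*Step 3: (P2).* Let $s(j)$ be the largest size of a bad cluster within distance three of $j$, or zero if there is none. No bad $\ast$-path crosses the planar annulus $3\le\|i-j\|_\infty\le s(j)+3$, so it contains a good circuit. Hence $\varrho_P(u)\le r(s(j)+5)$ for $u$ in the square at $rj$.

Fix a row of sites in $\Omega$, and let $U$ be its neighborhood of radius three. A cluster $K$ is within distance three of at most $7|K|$ sites of the row. It therefore suffices to bound $\sum_K|K|^3$ over the bad clusters of size at most $b$ that meet $U$.

Put $v_K=e^{|K|^3/b^2}-1$, so that $v_K\le|K|^3e^{|K|}/b^2$ for $|K|\le b$. Expand $\prod_K(1+v_K)$ and apply (2) to each family of disjoint sets. This gives
$$\mathbb E\exp\Big(\sum_K\frac{|K|^3}{b^2}\Big)\le\exp\Big(\frac{|U|}{b^2}\sum_{s\ge1}(e3^dp)^ss^3e^s\Big)\le e^{|U|/b^2}.$$
Thus $\sum_K|K|^3\le|U|+b^3$ except with probability $e^{-b}$. A union bound over the rows proves (P2).

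If $d=2$, every wide vertex of $B(w,2\rho)$ is joined to the circuit of the net around it, and (P3) follows. For the remaining steps, let $d\ge3$.

*Step 4: long paths pass close to the planar clusters.* The *halo* of a bad cluster $K$ is the set of sites within distance $|K|$ of it. A site is *clean* if it lies in no halo.

A site that is not in an infinite good cluster of its sheet is either bad or surrounded by a bad $\ast$-circuit. Its distance to some bad cluster $K$ is then less than $|K|$. Consequently, a clean site and all its neighbors lie in infinite good clusters of their sheets.

We claim that a $\ast$-path in $\Omega$ whose ends are at least $3b$ apart contains a clean site. Suppose not. Then there are distinct bad clusters $K_1,\dots,K_t$ whose halos form a chain from one end to the other, with consecutive halos overlapping or adjacent. The halo of $K$ has diameter at most $3|K|-1$, so $\sum_i|K_i|\ge b$. We can join $K_i$ to $K_{i+1}$ with at most $|K_i|+|K_{i+1}|$ extra sites. At least a third of the resulting $\ast$-connected set is bad, which contradicts (G).

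Since $\rho/r=100b^2$, we can apply the claim in $b$ disjoint annuli. Every $\ast$-path in $\Omega$ whose ends are at least $\rho/r-1$ apart therefore contains $b$ distinct clean sites.

*Step 5: (P3).* Choose $M>0$ so that $M\phi_j\ge M_0+\epsilon$ at all points of $Q_j$ at distance at least $a$ from its boundary. Call a clean site *raised* if $\xi_j\ge M$.

If $j$ is raised, all vertices of $Q_j$ with $q\ge\epsilon$ are joined by $\epsilon/2$-open paths in $Q_j$. Indeed, the edges between interior vertices are $\epsilon$-open. A boundary vertex has $q=q'$ and reaches an interior vertex within $\ell_\infty$-distance $a$, and along the way $q\ge q'\ge\epsilon/2$.

Condition on $q'$, which determines (G) and the clean sites. Fix a vertex $v\in B(0,L+4\rho)$ and explore its $\epsilon$-open cluster within $B(v,\rho)$. At each stage, reveal $\xi_j$ for one new cube $Q_j$ that contains a vertex found so far. This determines $q$ on $Q_j$. The process finds the whole cluster and reveals exactly the cubes that contain one of its vertices.

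The successive revealed values are independent standard normal variables. If $v$ is wide, Step 4 shows that at least $b$ clean sites are revealed. Hence the probability that $v$ is wide and its cluster meets no raised cube is at most $\mathbb P(\xi_0<M)^b=e^{-cb}$. Similarly, a fixed row of $\rho/r$ sites in $\Omega$ contains no raised site with probability at most $e^{-cb}$. We exclude all these events.

Now fix $w$, and consider the sheets parallel to $e_1,e_2$ that meet $B(w,3.2\rho)$. A wide vertex of $B(w,2\rho)$ is joined to a raised cube $Q_j\subset B(w,3.2\rho)$. This cube contains a vertex of the infinite cluster of the sheet through $rj$. That vertex is joined to the circuit of the net around it. So every wide vertex of $B(w,2\rho)$ is joined to one of these nets.

Finally, consider two adjacent such sheets $P$ and $P+re_l$, where $l\ge3$. The row of $\rho/r$ sites of $P$ that starts at the projection of $w$ and runs in direction $e_1$ contains a raised site $j$. By Step 4, applied to $j$ and $j+e_l$, the cube $Q_j$ meets the infinite clusters of both sheets. It therefore joins their nets. All paths used are $\epsilon/2$-open and lie in $B(w,4\rho)$, which proves (P3). ∎

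## E Lower bound

If the agent enters a new place after few nearby measurements, a narrow dip in $q$ could have been there unnoticed. We show that the resulting violations are disjoint events, so their probabilities add up.

*Proof of Theorem 2.* We may assume that $n$ is large, since otherwise $Cn^{-1/2}\ge1$. Put $\beta_n=\log(n/\delta)$.

*Step 1: most cells are low.* Call the cell at $j$ *low* if $q<M$ on $j+[-2,3]^d$, for a constant $M>0$ to be chosen. For a finite set $A$, the variable $\sum_{j\in A}\sup_{j+[-2,3]^d}q$ has mean at most $C|A|$. It is a supremum of Gaussian variables of variance at most $C|A|$, because $k$ decays exponentially. By Borell–TIS, for large $M$ the probability that no cell of $A$ is low is at most $p^{|A|}$.

Counting as for (G), we obtain the following except with probability $Ce^{-n}$. In every finite $\ast$-connected set of at least $n$ cells that contains the cell at $0$, at least half of the cells are low.

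*Step 2: the perturbation.* Let $\phi$ be smooth and supported in the open unit ball, with $\phi(0)=1$. Put $H=M\phi(\cdot/h)$, where now $h=C_1\beta_n^{-1/(2\nu)}$. By (F1), $\|H\|_k^2\le Ch^{-2\nu}$ for $h\le1$. For large $C_1$ and $n$, we have $h\le1/4$ and
$$H(0)=M,\qquad H(x)\le0\ \text{ for }|x|\ge h,\qquad\|H\|_k^2\le\frac{\beta_n}{40},\qquad\sum_iH(x-X_i)^2\le C.\tag{3}$$
The last bound holds for every $x$ and every $2h$-separated family $(X_i)$.

*Step 3: change of measure.* Let $X_0=0$. Let $X_i$ be the first point of the trajectory at distance at least $2h$ from all of $X_0,\dots,X_{i-1}$, if there is one. Let $V_i=\sum_tH(x_t-X_i)^2$, summed over the measurements taken before $X_i$ is reached. For $i\ge1$, define two events, both of which require that $X_i$ exists.

- $A_i$: there is no violation up to $X_i$, and $q(X_i)<M$, and $V_i\le\sigma^2\beta_n/40$.
- $E_i$: we have $q(X_i)<0$, and every violation up to $X_i$ is at distance less than $h$ from $X_i$.

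The $E_i$ are disjoint, because the $X_i$ are $2h$-separated. Each implies a violation, so $\sum_i\mathbb P(E_i)\le\delta$.

Condition on the policy's randomness and on the measurements taken before $X_i$ is reached. Their number is a stopping time, and they determine $V_i$ and the trajectory up to $X_i$. The conditional law $\Pi$ of $q$ is the usual Gaussian posterior. The shift $H(\cdot-X_i)$ has squared Cameron–Martin norm $s^2=\|H\|_k^2+V_i/\sigma^2$ under $\Pi$. Suppose that $V_i\le\sigma^2\beta_n/40$, so that $s^2\le\beta_n/20$.

Let $\Pi'$ be the law of $q+H(\cdot-X_i)$. With the trajectory fixed, (3) shows that $q\in A_i$ implies $q-H(\cdot-X_i)\in E_i$. Hence $\Pi'(A_i)\le\Pi(E_i)$. Under $\Pi$, the variable $\log(d\Pi/d\Pi')$ has law $\mathcal N(s^2/2,s^2)$, so it exceeds $\beta_n/2$ with probability at most $e^{-2\beta_n}$. Averaging over the conditioning gives
$$\mathbb P(A_i)\le e^{\beta_n/2}\,\mathbb P(E_i)+e^{-2\beta_n}.\tag{4}$$

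*Step 4: counting.* Stop the trajectory when it has first met at least $n$ cells. It has then met at most $n+2^d$ cells, so it contains at most $I=Cnh^{-d}$ of the points $X_i$. By (4),
$$\mathbb E\sum_{i\le I}\mathbf 1_{A_i}\le\delta e^{\beta_n/2}+Ie^{-2\beta_n}\le C\sqrt n.\tag{5}$$

By Step 1, the trajectory meets $cn$ low cells whose boxes $j+[-2,3]^d$ are disjoint. For each of them, it has an arc of diameter at least one in $j+[-1,2]^d$. This arc is covered by balls of radius $2h$ around the $X_i$, so the box contains at least $1/(4h)$ of these points. Thus at least $c'n/h$ indices $i\ge1$ satisfy $q(X_i)<M$.

By (5) and Markov's inequality, $A_i$ holds for at most half of these indices, except with probability $Cn^{-1/2}$. If there has been no violation, the others have $V_i>\sigma^2\beta_n/40$. By (3), the number $N$ of measurements so far satisfies
$$CN\ge\sum_iV_i\ge c\,n\beta_n/h.$$
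Since $\beta_n/h=\beta_n^\alpha/C_1$, the theorem follows. ∎

## F Main results

*Proof of Theorem 1.* Trail stays in $B(0,L+5\rho)$ and probes each edge at most once. Assign the noise to each directed edge in advance. For large $C_0$, with probability at least $1-\delta$, Lemma 5 holds and the conclusion of Lemma 3 holds for all these edges. This event does not depend on the suggestions. On it there is no violation, and every probed $\epsilon/2$-open edge is accepted.

Call the search at a station $w$ *complete* if it finds all wide vertices of $B(w,2\rho)$. By (P3), it is complete as soon as it finds one. After a complete search, every leg from $w$ has an anchor, namely a vertex where the circuit of (P1) around $w$ meets the line of the leg.

Consider a leg that starts from any anchor. The accepted cluster of the current vertex $u$ within $P$ has diameter at least $\rho$. It therefore meets every circuit around $u$ in $B(u,\rho/10)$, and it does so by a path inside that circuit. Once $s\ge\varrho_P(u)$, the search in line 2(b) finds an entire circuit around $u$. This circuit contains a vertex between $u$ and $w'$. The agent thus advances after at most $C\varrho_P(u)^2$ probes and units of travel, and $s$ never exceeds $\rho$.

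By (P2), the leg costs at most $C(|w-w'|+\rho+b^3)$. At its end, $u$ is joined to the circuit of (P1) around it, whose vertices are wide. So the search at $w'$ is complete, and it costs at most $C\rho^d$.

Each suggestion therefore needs at most $C(|z_i-z_{j(i)}|+\beta^{2d})$ probes, each with at most $C\beta^\alpha$ measurements. If $j(i)=i-1$, each walk to an anchor stays within the preceding search, which gives the bound on travel.

It remains to show that reachable suggestions are visited. If $\bar R_\epsilon\subset B(0,4\rho)$, line 1 visits all of $\bar R_\epsilon$. Otherwise every vertex of $\bar R_\epsilon$ is wide, including the seed. Then the first search is complete, and by induction so are all later ones. The search at $w(z_i)$ visits $z_i$ whenever $z_i\in\bar R_\epsilon$.Finally, we only used $r$ and $a_0$ as chosen in Appendix D, so they do not depend on $a$, $L$ or $\delta$. ∎

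*Proof of Theorem 3.* Order $Z$ along a depth-first traversal of its minimum spanning tree from $0$, and take $j(i)=i-1$. Then $\ell_{|Z|}\le2\,\mathrm{MST}(Z)$. Run Trail, and stop it if it would exceed the bounds of Theorem 1. This policy is admissible and gives both upper bounds.

For the lower bounds, we must account for the goals that are unreachable. We use growing balls, as in Goemans and Williamson (1995). Let $D(x)$ be the Euclidean distance from $x$ to $Z\cup\{0\}$, and let $n_t$ count the components of $\{D<t\}$ that do not contain $0$. Kruskal's algorithm shows that $\int_0^\infty n_t\,dt=\mathrm{MST}(Z)/2$.

Let $n_t'$ count those of these components that meet $Z\cap\bar R_\epsilon$, and put $Y=\int_0^\infty n_t'\,dt$. By Lemma 4, $\mathbb EY\ge\theta\,\mathrm{MST}(Z)/2$. Since $Y\le\mathrm{MST}(Z)/2$, it follows that
$$\mathbb P\big(Y\ge\theta\,\mathrm{MST}(Z)/4\big)\ge\theta/2.$$
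A polygonal tree that contains $0$ and $Z\cap\bar R_\epsilon$ meets $\{D=t\}$ in at least $n_t'$ points, for all but finitely many $t$. As $D$ is 1-Lipschitz, the tree has length at least $Y$.

A trajectory that visits $Z\cap\bar R_\epsilon$ and meets $n'$ cells yields such a tree of length at most $C(n'+|Z|)$. Moreover, $|Z|\le\mathrm{MST}(Z)/\beta^{2d}$, and $\beta$ is large if $\delta_0$ is small. Hence, with probability at least $\theta/2-2\delta$, an admissible policy meets $n=\lceil c\,\mathrm{MST}(Z)\rceil$ cells without a violation.

We have $n\ge c\max(L,\beta^{2d})$. For small $\delta_0$, this gives $\log(n/\delta)\ge\beta/2$ and $2\delta+Cn^{-1/2}\le\theta/4$. By Theorem 2, with probability at least $\theta/4$ the policy meets these cells and takes at least $cn\beta^\alpha$ measurements. Meeting them also requires travel at least $cn$. ∎

*Proof of Theorem 4.* Rotate so that $z=Le_1$, and let $P$ be the plane spanned by $e_1,e_2$. Equip $P$ with a grid for which Theorem 1 holds in dimension two. By Lemma 4 and stationarity, there is $R$ with the following property. For each $x\in P$, with probability at least $1-\eta/4$, the infinite cluster of $P$ contains a vertex $y$ with $1\le|x-y|\le R$. Call the vertices in this range *near* $x$.

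For $x,y\in P$ with $1\le|x-y|\le R$ and for $l\ge3$, let the *detour* $\pi_l:[0,1]\to\mathbb R^l$ run at constant speed from $x$ straight to $(x+y)/2+e_l$ and then straight to $y$. The Matérn fields in different dimensions are consistent, so the processes $W_l=q\circ\pi_l$, $l\ge3$, have a joint Gaussian law. By isotropy they are exchangeable.

We can therefore write $W_l=\bar W+U_l$, where the $U_l$ are independent of each other and of $\bar W$, and each has the law of $(W_3-W_4)/\sqrt2$. Two detours meet only at their ends. By (F1), $q$ has full support among continuous functions on any compact set. Hence the support of $U_l$ contains every continuous function that vanishes at both ends.

Given $\bar W$, the detours thus independently have the same positive probability to satisfy
$$\min_{\pi_l}q>\min(q(x),q(y))-\epsilon/2.\tag{6}$$
So the probability that (6) holds for some $l\le d_0$ increases to one with $d_0$. It is a lower semicontinuous function of $|x-y|$, so the convergence is uniform on $[1,R]$ by Dini's theorem. Choose $d_0$ so that, with probability at least $1-\eta/2$, such a detour exists for both $x\in\{0,z\}$ and for all $y$ near $x$.

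The policy has three stages.

1. Probe all detours with $l\le d_0$ from $0$ to the vertices near $0$, in pieces of length at most one.
2. From each vertex reached, run a fresh copy of Trail in $P$ with that vertex as its seed. Its suggestions are the vertices near $z$.
3. From each of those that is reached, probe all detours with $l\le d_0$ to $z$.

Between these tasks, the policy retraces its steps. The number of possible runs and of detour pieces is bounded independently of $d$, $L$ and $\delta$. Give each of them failure probability $\delta/C$, and stop each run at its bound from Theorem 1.

By Lemma 3 and Theorem 1, this policy is $\delta$-safe and takes at most $C(L+\beta^4)\beta^\alpha$ measurements. Outside an event of probability $\eta+\delta$, the conditions $q(0),q(z)\ge\epsilon$ imply that the first stage reaches the infinite cluster, the second reaches its vertices near $z$, and the third reaches $z$. ∎

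*Proof of Theorem 5.* For $d=2$, the Matérn assumption enters the proof of Theorem 3 only through Lemma 3, inequality (2) and the perturbation (3). We replace each in turn.

Lemma 3 uses only the spectral bound in (F1). The squared exponential kernel satisfies it for every $\nu$, so we run the probes with $\nu=1/(2\gamma)$.

For (2), the conclusion of Lemma 2(ii) holds for this kernel by Rivera and Vanneuville (2020). Write $q-m=\varphi*\mathcal W$, where $\varphi$ is a Gaussian function and $\mathcal W$ is white noise. With $\chi$ as in Lemma 1, let $q_r=m+(\varphi\,\chi(\cdot/r))*\mathcal W$ and $g_r=q-q_r$. Put $\eta=(m-\epsilon)/3$. If a site $j$ is bad, then one of two events occurs.

- The field $q_r$ lacks one of the required crossings at level $\epsilon+\eta$. These events have a range of dependence, measured in sites, that does not depend on $r$. Their probability is arbitrarily small for large $r$ and then small $a_0$, by comparison with $q$ at level $\epsilon+2\eta$.
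- We have $\sup_{B(rj,3r)}|g_r|>\eta$. The covariance of $g_r$ and its first two derivatives are bounded by $Ce^{-cr^2-c|x|^2}$. Apply Borell–TIS to the sum of these suprema, as in Step 1 of Appendix E. These events then hold throughout a set $A$ with probability at most $p_r^{|A|}$, where $p_r\to0$.

If all sites of a set are bad, one of the two events holds on at least half of it. A union bound over the subsets gives (2).

Finally, take $h=1/4$ and $H(x)=M(1-16|x|^2)e^{-|x|^2/2}$. This function is a linear combination of $k$ and its Laplacian, so it lies in the RKHS. It satisfies (3) for large $n$. Appendix E then gives Theorem 2 with the bound $cn\log(n/\delta)$, and the proof of Theorem 3 applies. ∎
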